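# Quantum max-flow determines the copy complexity of tensor network tomography up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro, McHugh and Strelchuk bounded the number of copies needed to learn a tensor network state on a known graph in terms of a width parameter, the learning complexity. They asked for the optimal dependence on the graph. We determine it up to logarithmic factors.

Let $Q_v$ be the quantum max-flow from vertex $v$ to the physical legs, and let $P=\sum_v Q_v$. For every graph on $n\ge2$ vertices, every physical dimension $d\ge2$, every bond dimension $\chi$ and every trace norm error $\epsilon\le 1/2$, the optimal number of copies at constant confidence lies between $\Omega(P/(\epsilon^2\log P))$ and $O(P\log n/\epsilon^2)$. If $\chi\le d$, or if $d$ and $\chi$ are powers of one integer, then $Q_v$ is given by an ordinary minimum cut. The lower bound allows collective measurements. The upper bound uses single-copy measurements, but it is not computationally efficient.

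The lower bound rests on two sharp inequalities. First, no irreducible complex projective variety of pure states is easier to learn than a linear space of the same dimension. Second, the tensor network variety has dimension at least $\sum_v (Q_v-1)/\log_d Q_v$. We deduce that learning complexity exceeds the optimal exponent by at most a factor of order the treewidth, and that this loss occurs.

## 1 Introduction

A tensor network state (TNS) is specified by a graph with one tensor at each vertex. Knowing the graph can reduce the cost of tomography from exponential to polynomial, as was first shown for matrix product states [CPF+10].

Caro, McHugh and Strelchuk [CMS26] extended this to arbitrary graphs. For a graph $G$ on $n$ vertices, with physical dimension $d$ and bond dimension $\chi$, their learner reaches trace norm error $\epsilon$ with failure probability $\delta$ from

$$O\!\left(\frac{n^3}{\epsilon^4}\Big(d^{\,\mathrm{lc}_{d,\chi}(G)}+\log\frac n\delta\Big)\right)\tag{1.1}$$

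copies. The *learning complexity* $\mathrm{lc}_{d,\chi}(G)$ measures the cuts that are met when the graph is assembled from smaller pieces. Their Question 1.9 asks for the optimal copy complexity as a function of the graph, and in particular whether $d^{\Omega(\mathrm{lc})}$ copies can be necessary.

Counting tensor entries does not give the answer, because most entries of a large tensor may have no effect on the state. We show that the right count is the number of directions in which each tensor can move the state, summed over the vertices.

### 1.1 Overview of results

Throughout, $n\ge2$ and $d,\chi\ge2$. We write $\mathcal S_d(G,\chi)$ for the class of TNSs on $G$, and $N^\star(\epsilon,\delta)$ for the least number of copies with which this class can be learned when $G$ is known. Measurements and running time are unrestricted. All implicit constants are absolute.

**Copy complexity on every graph.** If every tensor except the one at $v$ is fixed, the unnormalised state ranges over a linear space. Let $Q_v$ be the largest possible dimension of this space. This is the quantum max-flow [CFS+16] from $v$ to the physical legs. The corresponding minimum cut is

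$$D_v=\min_{B\ni v}\ d^{|B|}\chi^{|\mathrm{cut}(B)|},$$

which takes one classical max-flow computation.

**Theorem 1.1 (Copy complexity of TNS tomography).** *For every graph, every $\epsilon\le1/2$ and every $\delta\le1/3$,*

$$\Omega\!\left(\frac1{\epsilon^2}\Big(\sum_v\frac{Q_v}{\log_dQ_v}+\log\frac1\delta\Big)\right)\le N^\star(\epsilon,\delta)\le O\!\left(\frac1{\epsilon^2}\Big(\log n\sum_vQ_v+\log\frac1\delta\Big)\right).$$

*If $\chi\le d$, or if $d$ and $\chi$ are powers of one integer, then $Q_v=D_v$. In all cases,*

$$\max\{D_v^{\log_32},\,D_v/d^{\deg v}\}\le Q_v\le D_v.$$

The two bounds on $N^\star$ differ by a factor $O(\log^2\sum_vQ_v)$. Theorem 1.1 is proved as Theorem 5.1 and Lemma 3.1. The table gives examples at $\delta=1/3$, up to constants. Its second row uses the sharper Proposition 3.5.

| Graph and dimensions | Lower bound on $\epsilon^2N^\star$ | Upper bound on $\epsilon^2N^\star$ |
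|---|---|---|
| any graph, $\chi\le d$ | $\sum_v d\chi^{\deg v}/(1+\deg v)$ | $\log n\sum_v d\chi^{\deg v}$ |
| periodic square grid, $\chi=d^b$, $n\ge8b$ | $nd\chi^4$ | $nd\chi^4\log n$ |
| any cubic graph, $d=\chi=2$ | $n$ | $n\log n$ |
| $k$-cliques joined in a chain by single edges, $d=2$, $\chi=4$ | $n2^k/k$ | $n2^k\log n$ |

In the last row $2^k\le D_v\le 2^{k+4}$, although every tensor has more than $4^{k-1}$ entries.

**Learning states from a variety.** The first ingredient of the lower bound does not involve tensor networks.

**Theorem 1.2 (Linear spaces are easiest to learn).** *Let $X$ be an irreducible complex projective variety of pure states, of dimension $m\ge1$, and draw $\psi$ from its normalised volume measure. Any measurement of $N\ge1$ copies that outputs a pure state $\phi$ satisfies*

$$\Pr\big[1-|\langle\phi|\psi\rangle|^2\le r\big]\le\Pr\big[\mathrm{Bin}(N+m,r)\ge m\big]\qquad(0<r<1).$$

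*Equality is attainable when $X$ is the set of all states in an $(m+1)$-dimensional subspace.*

This is proved as Theorem 4.2. It holds for every $N$ and $r$, with no assumption on the curvature or singularities of $X$.

**The dimension of tensor network varieties.** The closure of $\mathcal S_d(G,\chi)$ is such a variety. The second ingredient estimates its dimension.

**Theorem 1.3 (Dimension from quantum max-flow).** *For every graph, the projective dimension $m$ of this variety satisfies*

$$\sum_v\frac{Q_v-1}{\log_dQ_v}\ \le\ m\ \le\ \sum_v(Q_v-1).$$

This is proved as Theorem 3.4. Both inequalities can be equalities.

**Learning complexity as an exponent.** Define the *flow width* by

$$\mathrm{fw}_{d,\chi}(G)=\max_v\log_dD_v .$$

**Theorem 1.4 (The optimal exponent).** *For every graph and every $\epsilon\le1/2$,*

$$\Omega\big(d^{\,\mathrm{fw}/2}/\epsilon^2\big)\le N^\star(\epsilon,1/3)\le O\big(d^{\,\mathrm{fw}}\,n\log n/\epsilon^2\big),\qquad \mathrm{fw}\le\mathrm{lc}\le3(\mathrm{tw}+1)\,\mathrm{fw},$$

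*where $\mathrm{tw}$ is the treewidth of $G$.*

This is proved in Section 5.2. It shows that $d^{\Omega(\mathrm{lc})}$ copies are necessary on every family of bounded treewidth. At the other extreme, cubic expanders with $d=\chi=2$ have $\mathrm{lc}=\Theta(n)$, yet $O(n\log n/\epsilon^2)$ copies suffice. As far as copies are concerned, the prefactor $n^3/\epsilon^4$ in (1.1) can always be lowered to $n\log n/\epsilon^2$, and no graph can be learned from $o(n/\epsilon^2)$ copies.

### 1.2 Technical overview

**From flows to dimension.** The tangent space at a generic TNS is a sum of subspaces $T_v$ of dimension $Q_v$. These can overlap heavily, and on a clique with $\chi\ge d$ they coincide. However, $T_v$ has the whole qudit $v$ as a tensor factor. Passing to leading basis strings turns $T_v$ into a union of lines in direction $v$ in the grid $\{0,\dots,d-1\}^n$. An isoperimetric inequality then limits the overlap.

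**From dimension to copies.** The amplitude of any measurement outcome is a polynomial of degree $N$ in the unknown state. Dividing by the $N$th power of the overlap with the learner's guess gives a holomorphic function. A weighted form of Lelong's monotonicity formula shows that its squared modulus is no more concentrated near the guess than a constant function on a linear space. This bounds the posterior probability that the guess is accurate.

**The learner.** The same formula bounds the size of a net of any ball in the variety. The learner repeatedly halves its error by choosing among the points of such a net.

### 1.3 Related work

**Tomography.** Optimal estimation of an unrestricted pure state is due to Massar and Popescu [MP95] and Hayashi [Hay98]; see [SSW25] for the resulting copy lower bound. Theorem 1.2 extends this case to varieties.

Qin et al. [QJG+24] prove upper bounds based on parameter counts for one-dimensional networks. They also obtain a lower bound proportional to the dimension from the quantum Cramér–Rao inequality. That bound is asymptotic in the number of copies, so it does not give the copy complexity at a prescribed accuracy. Cohen [Coh26] finds the optimal copy complexity of a different task, recovering an unknown tree under a gap assumption. We know of no earlier bounds for TNS tomography that match up to logarithms on every graph.

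**Tensor network varieties.** Bernardi, De Lazzari and Gesmundo [BDG23] bound the dimension from above on every graph, and prove equality for large physical dimension. They single out general lower bounds as a challenging problem. There are exact results for particular graphs, including paths [HMOV14], some triangles [BG26] and some periodic lattices [Che26]. Theorem 1.3 is less precise on those graphs, but applies to all graphs and dimensions.

**Borrowed tools.** The equality of quantum max-flow and min-cut for powers of one integer is due to Cui et al. [CFS+16]. The exponent $\log_32$ is due to Bai, Yang and Chiribella [BYC20], who use minimum cuts to compress families of TNSs. Lemma 3.1 adapts these arguments.

Lemma 3.3 uses the compression method from edge-isoperimetry [BL91]. Lemma 4.1 is a formula of Lelong–Jensen type [Dem12], which we prove in the form needed. Our learner follows the local entropy method of Le Cam and Birgé [Bir83]. Bounds of the form "number of parameters times $\log n$" are known for classical tensor network models [KR21].

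### 1.4 Discussion and outlook

**Logarithmic factors.** Remark 3.6 shows that the gap in Theorem 1.3 is unavoidable for any estimate that sees only the numbers $Q_v$. We do not determine on which graphs the factor $\log n$ in Theorem 1.1 is needed.

**Copies and time.** The learner of [CMS26] runs in time polynomial in (1.1), given a suitable learning sequence. Ours searches exponentially large nets, so it does not improve their running time. The second part of their Question 1.9 asks whether adaptively re-optimising the learning sequence can beat $d^{\mathrm{lc}}$ copies. We beat that bound with a fixed measurement, but do not decide whether a disentangling learner can do so.

## 2 Definitions and notation

### 2.1 Graph parameters

Let $G=([n],E)$. For $B\subseteq[n]$, $\mathrm{cut}(B)$ is the set of edges with exactly one endpoint in $B$. We use the standard definition of treewidth, and the fact that it does not increase under taking minors.

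A *learning sequence* [CMS26] can be described as a rooted tree whose nodes $i$ carry disjoint, possibly empty, sets $F_i$ with union $[n]$. Let $S_i$ be the union of these sets over the subtree at $i$. Each $S_i$ must be nonempty. Put $q_i=\lceil|\mathrm{cut}(S_i)|\log_d\chi\rceil$. The cost of node $i$ is

$$|F_i|+q_i+\sum_{j\text{ child of }i}q_j .$$

The learning complexity $\mathrm{lc}_{d,\chi}(G)$ is the minimum, over learning sequences, of the largest cost of a node.

### 2.2 Tensor network notation

We allow an arbitrary dimension $w(e)\ge1$ on each edge. Let $\mathcal H=(\mathbb C^d)^{\otimes n}$. For tensors $A_v\in\mathbb C^d\otimes\bigotimes_{e\ni v}\mathbb C^{w(e)}$, let $\Phi(A)\in\mathcal H$ be their contraction. The map $\Phi$ is linear in each $A_v$.

The class $\mathcal S_d(G,w)\subseteq\mathbb P(\mathcal H)$ consists of the states proportional to a nonzero value of $\Phi$. Since tensors can be padded with zeros, $\mathcal S_d(G,\chi)$ is the case $w\equiv\chi$.

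Let $T_v(A)$ be the space of contractions obtained by varying $A_v$ and keeping the other tensors fixed. The physical index of $A_v$ is not contracted, so

$$T_v(A)=\mathbb C^d\otimes W_v(A),\tag{2.1}$$

where the first factor is qudit $v$ and $W_v(A)$ is a subspace of the other qudits. Define

$$Q_v=\max_A\dim T_v(A)\ge d,\qquad D_v=\min_{B\ni v}\ d^{|B|}\prod_{e\in\mathrm{cut}(B)}w(e).$$

The *tensor network variety* $X(G,w)$ is the Zariski closure of $\mathcal S_d(G,w)$. It is irreducible, and by Chevalley's theorem $\mathcal S_d(G,w)$ contains a dense Zariski-open subset of it. The image of a complex polynomial map has dimension equal to the generic rank of its differential. Ranks are maximal at generic points. Hence a generic $A$ satisfies

$$\dim X(G,w)+1=\dim\sum_vT_v(A),\qquad\dim T_v(A)=Q_v\quad\text{for all }v.\tag{2.2}$$

A *learner* for a class of states measures $\psi^{\otimes N}$ and outputs a density matrix $\hat\rho$. For every $\psi$ in the class, it must achieve $\|\hat\rho-|\psi\rangle\langle\psi|\|_1\le\epsilon$ with probability at least $1-\delta$. The least $N\ge1$ that admits a learner is $N^\star(\epsilon,\delta)$.

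### 2.3 Projective varieties

For unit vectors, put $s_\phi(\psi)=1-|\langle\phi|\psi\rangle|^2$. The trace distance between the two states is $\sqrt{s_\phi(\psi)}$, and their trace norm distance is twice this.

The set $\{s_\phi<1\}$ is an affine chart, with coordinates $z\in\phi^\perp\mapsto[\phi+z]$. Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$. In this chart,

$$s_\phi=\frac{|z|^2}{1+|z|^2},\qquad\omega=dd^c\log(1+|z|^2),$$

where $\omega$ is the Fubini–Study form.

Let $X$ be an irreducible projective variety of dimension $m\ge1$. Integrals over $X$ are taken over its smooth points, and $\mathrm{vol}$ is the measure $\omega^m$. We use four standard facts. See [GH78] and [Dem12, Chapter III] for the first three, and [Hei83] for the last.

- **(V1) Degree.** We have $\mathrm{vol}(X)=\deg X$, and proper subvarieties have volume zero. A generic choice of $m$ hyperplanes meets $X$ in $\deg X$ distinct points, all outside any given proper subvariety.

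- **(V2) Stokes' theorem on a variety.** If $a,b$ are smooth functions on an affine chart and $b$ has compact support, then
$$\int_Xa\,dd^cb\wedge\omega^{m-1}=\int_Xb\,dd^ca\wedge\omega^{m-1}.$$
This is Lelong's theorem that integration over $X$ is a closed current, applied to $(a\bar\partial b+b\,\partial a)\wedge\omega^{m-1}$.

- **(V3) Lelong number.** For $\phi\in X$, we have $\lim_{r\to0}r^{-m}\,\mathrm{vol}(X\cap\{s_\phi\le r\})\ge1$.

- **(V4) Bézout's inequality.** The common zero set of $m$ polynomials of degree at most $n$ has at most $n^m$ irreducible components.

## 3 The dimension of tensor network varieties

We first relate $Q_v$ to minimum cuts. We then bound the dimension of any sum of subspaces of the form (2.1), and apply the result to (2.2).

### 3.1 Routing from a single vertex

**Lemma 3.1 (Flows and cuts).** *We always have $D_v^{\log_32}\le Q_v\le D_v$. Moreover:*

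1. *If $d$ and all $w(e)$ are powers of one integer, then $Q_v=D_v$.*
2. *If $w(e)\le d$ for all $e$, then $Q_v=D_v=d\prod_{e\ni v}w(e)$.*
3. *If $w\equiv\chi$, then $Q_v\ge D_v/d^{\deg v}$.*

*Proof.* Let $v\in B$ and fix the tensors outside $B$. The state is a linear function of the contraction of the tensors in $B$, which has $d^{|B|}\prod_{e\in\mathrm{cut}(B)}w(e)$ entries. Hence $Q_v\le D_v$.

For item 1, let $p$ be the common base. Replace each edge $e$ by $\log_pw(e)$ parallel edges. Join every vertex to a new vertex $\infty$ by $\log_pd$ edges, one for each base-$p$ digit of its physical index. By Menger's theorem, there are $\log_pD_v$ edge-disjoint paths from $v$ to $\infty$. Let each vertex other than $v$ pass on the digit of every path through it, and force all its unused digits to be $0$. Then $T_v$ contains every basis vector whose digits vanish away from the ends of the paths. There are $D_v$ such vectors.

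For item 2, let each neighbour of $v$ copy the index of their shared edge to its physical leg. Force all remaining indices away from $v$ to be $0$. This gives $Q_v\ge d\prod_{e\ni v}w(e)\ge D_v$.

Lowering dimensions cannot increase $Q_v$. Rounding a positive integer $x$ down to a power of two leaves at least $x^{\log_32}$, because $2^{k+1}-1\le3^k$. Applying item 1 after rounding gives $Q_v\ge D_v^{\log_32}$.

For item 3, we may assume $\chi>d$ by item 2. Round $\chi$ down to a power $\chi'$ of $d$, and let $B\ni v$ minimise $d^{|B|}\chi'^{\,|\mathrm{cut}(B)|}$. Comparison with $\{v\}$ shows that $|\mathrm{cut}(B)|\le\deg v$. By item 1 and $\chi'>\chi/d$,

$$Q_v\ge d^{|B|}\chi'^{\,|\mathrm{cut}(B)|}\ge D_v/d^{\deg v}.\qquad\square$$

### 3.2 An isoperimetric inequality for subspaces

Let $\Sigma=\{0,\dots,d-1\}$. A subset of $\Sigma^k$ is a *down-set* if it is closed under decreasing a coordinate. For $U\subseteq\Sigma^k$, let

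$$\widetilde U=\bigcup_{x\in U}\big(x+[0,1)^k\big).$$

This set has Lebesgue measure $|U|$.

**Lemma 3.2 (Down-sets near the origin).** *Let $U\subseteq\Sigma^k$ be a down-set and let $1<t\le d$. Then $\widetilde U\cap[0,t)^k$ has measure at least $|U|^{\log_dt}$.*

*Proof.* Put $p=\log_dt\in(0,1]$. We use induction on $k$. The case $k=0$ is trivial, since then $|U|\in\{0,1\}$.

For $y\in[0,d)$, let $a(y)$ be the number of points of $U$ with last coordinate $\lfloor y\rfloor$. Each slice of $U$ is a down-set, so by induction the measure in question is at least $\int_0^ta(y)^p\,dy$.

The function $a$ is nonincreasing. We can therefore write $a=\sum_{j=1}^db_j\mathbf 1_{[0,j)}$ with $b_j\ge0$ and $\sum_jjb_j=|U|$. The reverse Minkowski inequality for $p\le1$ gives

$$\Big(\int_0^ta^p\Big)^{1/p}\ge\sum_jb_j\min\{j,t\}^{1/p}\ge\sum_jjb_j=|U|.$$

The second inequality uses $j^{1/p}\ge j$ and $t^{1/p}=d\ge j$. $\square$

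**Lemma 3.3 (Isoperimetry for subspaces).** *For each $v\in[n]$, let $T_v=\mathbb C^d\otimes W_v$ be a nonzero subspace of $\mathcal H$, where the first factor is qudit $v$. Put $\tau_v=\dim T_v$. Then*

$$\dim\sum_vT_v\ \ge\ 1+\sum_v\frac{\tau_v-1}{\log_d\tau_v}.$$

*Proof.* We first pass from subspaces to sets. Order the basis strings lexicographically. The leading string of a nonzero vector is the largest string in its support. Let $L(T)$ be the set of leading strings of vectors in a subspace $T$. Gaussian elimination gives $|L(T)|=\dim T$.

The leading string of $|i\rangle\otimes x$ is that of $x$ with $i$ inserted at position $v$. Hence $L(T_v)$ contains the set $U_v=\Sigma\times L(W_v)$. This set has size $\tau_v$ and is a union of full lines in direction $v$. Since $L(\sum_vT_v)$ contains every $U_v$,

$$\dim\sum_vT_v\ge\Big|\bigcup_vU_v\Big|.$$

Next we make the sets into down-sets. The compression $C_i$ replaces the intersection of a set with each line in direction $i$ by the initial segment of the same size. It preserves cardinalities and inclusions, so

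$$\Big|\bigcup_vC_iU_v\Big|\le\Big|C_i\bigcup_vU_v\Big|=\Big|\bigcup_vU_v\Big|.$$

It also takes a union of full lines in direction $v$ to another such union. A compression that changes a set decreases the sum of the coordinates of its points. After finitely many simultaneous compressions, we may therefore assume that $U_v=\Sigma\times R_v$, where $R_v\subseteq\Sigma^{n-1}$ is a down-set of size $\tau_v/d$.

Finally, split $\bigcup_v\widetilde U_v$ according to the largest coordinate. The sets

$$Y_v=\{y\in\widetilde U_v:\ y_v>1\text{ and }y_v>y_u\text{ for all }u\ne v\}$$

are pairwise disjoint. They are also disjoint from the cube $[0,1)^n$, which lies in every $\widetilde U_v$. Put $k_v=\log_d\tau_v$. By Lemma 3.2, the section of $Y_v$ at $y_v=t$ has measure at least $(\tau_v/d)^{\log_dt}=t^{k_v-1}$. Hence $Y_v$ has measure at least

$$\int_1^dt^{k_v-1}\,dt=\frac{\tau_v-1}{k_v}.$$

Summing over $v$ and adding the unit cube proves the lemma. $\square$

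### 3.3 Dimension bounds

**Theorem 3.4 (Formal statement of Theorem 1.3).** *For every $G$, $d\ge2$ and $w$,*

$$\sum_v\frac{Q_v-1}{\log_dQ_v}\le\dim X(G,w)\le\sum_v(Q_v-1).$$

*Proof.* Choose a generic $A$ and use (2.2). The lower bound is Lemma 3.3. The upper bound holds because every $T_v(A)$ contains the nonzero vector $\Phi(A)$. $\square$

On regular graphs whose edge-connectivity equals the degree, a direct argument can avoid the logarithm.

**Proposition 3.5 (Edge-connected graphs).** *Let $G$ be $\lambda$-edge-connected, let $\chi=d^b$ for an integer $b\ge1$, and suppose that $n>\lambda b$. Then*

$$\dim X(G,\chi)\ge(n-\lambda b)(d-1)\chi^\lambda .$$

*Proof.* Fix a set $R$ of $\lambda b$ vertices. Use the multigraph of Lemma 3.1 with $p=d$, but join only the vertices of $R$ to $\infty$. For $v\notin R$, every cut between $v$ and $\infty$ has at least $\lambda b$ edges.

Routing along edge-disjoint paths gives tensors with the following property: contracting the qudits outside $R\cup\{v\}$ with $\langle0|$ maps $W_v(A)$ onto $(\mathbb C^d)^{\otimes R}$. This is a maximal rank condition. A generic $A$ therefore satisfies it for all $v\notin R$ at once.

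Let $T_v'=|0\rangle^\perp\otimes W_v(A)$. Let $\Pi_v$ project onto the strings whose only nonzero entry outside $R$ is at $v$. For distinct $u,v\notin R$,

$$\Pi_vT_u'=0,\qquad\dim\Pi_vT_v'=(d-1)\chi^\lambda.$$

So $\sum_{v\notin R}T_v'$ has dimension at least $(n-\lambda b)(d-1)\chi^\lambda$. All its vectors have zero amplitude on $|0^n\rangle$. A generic $\Phi(A)$ does not, so it contributes one more dimension to $\sum_vT_v(A)$. Now apply (2.2). $\square$

**Remark 3.6 (Sharpness).** On an edgeless graph, both bounds of Theorem 3.4 equal $n(d-1)$. On a disjoint union of cliques with $\chi\ge d$, the lower bound is exact. Indeed, a $k$-clique represents all $k$-qudit states and has $Q_v=d^k$.

Now let $\chi=d^b$ and $k=4b+1$. Compare $k$ disjoint $k$-cliques with the periodic $k\times k$ grid, which is $4$-edge-connected. Both graphs have $k^2$ vertices, and $Q_v=d^k$ at each of them. The first variety has dimension $k(d^k-1)$. By Proposition 3.5, the second has dimension $\Omega(k^2d^k)$. Thus the numbers $Q_v$ determine the dimension only up to a factor of order $\log_dQ_v$.

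## 4 Tomography on a projective variety

In this section, $X\subseteq\mathbb P(\mathcal H)$ is any irreducible projective variety of dimension $m\ge1$. The tensor product structure of $\mathcal H$ plays no role.

### 4.1 An auxiliary monotonicity lemma

**Lemma 4.1 (Weighted monotonicity).** *Let $\phi$ be a unit vector, not necessarily in $X$, and write $s=s_\phi$. Let $u$ be holomorphic on the chart $\{s<1\}$, and put*

$$M(r)=\int_{X\cap\{s\le r\}}|u|^2\,\omega^m .$$

*Then $M(r)/r^m$ is nondecreasing on $(0,1)$.*

*Proof.* Let $\varphi=\log(1+|z|^2)=-\log(1-s)$, so that $\omega=dd^c\varphi$. Let $\Theta=\frac i{2\pi}\partial\varphi\wedge\bar\partial\varphi$. Up to a common positive factor, the Hermitian forms of $\omega$ and $\Theta$ on a tangent vector $\xi$ are, respectively,

$$(1+|z|^2)|\xi|^2-|\langle z,\xi\rangle|^2\qquad\text{and}\qquad|\langle z,\xi\rangle|^2 .$$

Cauchy–Schwarz gives $0\le\Theta\le|z|^2\omega$. Since $\Theta$ has rank at most one, its trace with respect to $\omega$ on any complex subspace is at most $|z|^2$. At smooth points of $X$, we therefore have

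$$m\,\Theta\wedge\omega^{m-1}\le\frac s{1-s}\,\omega^m.\tag{4.1}$$

Let $\beta$ be a smooth nonincreasing function on $[0,1]$ that vanishes near $1$. Define

$$h=\int_\varphi^\infty\beta(1-e^{-x})\,dx .$$

The function $h$ is smooth, nonnegative and compactly supported in the chart. By the chain rule,

$$dd^ch=-\beta(s)\,\omega-(1-s)\beta'(s)\,\Theta .$$

Since $\beta'\le0$, inequality (4.1) gives

$$m\,dd^ch\wedge\omega^{m-1}\le-\big(m\beta(s)+s\beta'(s)\big)\omega^m .$$

On the other hand, $dd^c|u|^2\ge0$ because $u$ is holomorphic. By (V2),

$$\int_X|u|^2\,dd^ch\wedge\omega^{m-1}=\int_Xh\,dd^c|u|^2\wedge\omega^{m-1}\ge0 .$$

It follows that

$$\int_X|u|^2\big(m\beta(s)+s\beta'(s)\big)\,\omega^m\le0.\tag{4.2}$$

Fix $\eta>0$ and a smooth nonincreasing function $\beta_0$ that equals $1$ on $[0,1]$ and $0$ on $[1+\eta,\infty)$. For $0<r<1/(1+\eta)$, put

$$I(r)=\int_X|u|^2\beta_0(s/r)\,\omega^m .$$

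With $\beta(s)=\beta_0(s/r)$, inequality (4.2) reads $rI'(r)\ge mI(r)$. So $I(r)/r^m$ is nondecreasing. As $\eta\to0$, dominated convergence gives $I(r)\to M(r)$. $\square$

### 4.2 The lower bound

**Theorem 4.2 (Formal statement of Theorem 1.2).** *Let $N\ge1$ and $0<r<1$. Draw $\psi\in X$ from the normalised volume measure. Apply any POVM to $\psi^{\otimes N}$ whose outcome is a pure state $\phi\in\mathbb P(\mathcal H)$. Then*

$$\Pr[s_\phi(\psi)\le r]\ \le\ p_{N,m}(r):=\frac{\int_0^r(1-t)^Nt^{m-1}dt}{\int_0^1(1-t)^Nt^{m-1}dt}=\Pr[\mathrm{Bin}(N+m,r)\ge m].$$

*If $X$ is a linear space, some POVM attains equality.*

*Proof.* The two expressions for $p_{N,m}$ agree, because both give the distribution function of the $m$th smallest of $N+m$ independent uniform variables.

Fix a state $\phi$ and a vector $\xi\in\mathcal H^{\otimes N}$. Put $s=s_\phi$ and $f(\psi)=|\langle\xi|\psi^{\otimes N}\rangle|^2$. We claim that

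$$\int_{X\cap\{s\le r\}}f\,\omega^m\le p_{N,m}(r)\int_Xf\,\omega^m.\tag{4.3}$$

On the chart, $f=(1-s)^N|u|^2$ for the polynomial $u(z)=\langle\xi|(\phi+z)^{\otimes N}\rangle$. Take $M$ as in Lemma 4.1 and set $\ell=M(r)/r^m$. Then $M(t)\le\ell t^m$ for $t\le r$, and $M(t)\ge\ell t^m$ for $t\ge r$.

Write $(1-s)^N=\int_s^1k(t)\,dt$ with $k(t)=N(1-t)^{N-1}$. By Tonelli's theorem,

$$\begin{aligned}
\int_{X\cap\{s\le r\}}f\,\omega^m&=\int_0^1k(t)\,M(\min\{t,r\})\,dt\\
&\le\ell\int_0^1k(t)\min\{t,r\}^m\,dt=\ell m\int_0^r(1-t)^Nt^{m-1}dt,
\end{aligned}$$

and

$$\begin{aligned}
\int_{X\cap\{r<s<1\}}f\,\omega^m&=\int_r^1k(t)\big(M(t)-M(r)\big)\,dt\\
&\ge\ell\int_r^1k(t)(t^m-r^m)\,dt=\ell m\int_r^1(1-t)^Nt^{m-1}dt .
\end{aligned}$$

Together these give (4.3). By linearity, (4.3) also holds for $f(\psi)=\langle\psi^{\otimes N}|E|\psi^{\otimes N}\rangle$ with any positive semidefinite $E$.

A POVM on a finite-dimensional space can be written as $E_\phi\,d\nu(\phi)$, where $\nu$ is a scalar measure, $E_\phi\ge0$ and $\int E_\phi\,d\nu=I$. Apply (4.3) to each pair $(\phi,E_\phi)$, integrate over $\nu$, and divide by $\mathrm{vol}(X)$. This proves the inequality.

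If $X$ is linear, use the covariant POVM with elements proportional to $|\phi\rangle\langle\phi|^{\otimes N}$, for $\phi\in X$ [Hay98]. Its infidelity has density proportional to $(1-t)^Nt^{m-1}$, which gives equality. $\square$

**Corollary 4.3 (Copy lower bound).** *Let $\mathcal S\subseteq X$ contain a dense Zariski-open subset of $X$. For $\epsilon\le1/2$ and $\delta\le1/3$, every learner for $\mathcal S$ uses*

$$N\ge\max\left\{\frac{5m}{12\epsilon^2},\ \frac{3\ln(1/\delta)}{8\epsilon^2}\right\}$$

*copies.*

*Proof.* Replace the output $\hat\rho$ by a pure state $\phi$ nearest to it in trace norm. When the learner succeeds, $\phi$ is within $2\epsilon$ of $\psi$ in trace norm, so $s_\phi(\psi)\le\epsilon^2$. By (V1), $\mathcal S$ has full measure in $X$. Theorem 4.2 therefore gives

$$1-\delta\le\Pr[\mathrm{Bin}(N+m,\epsilon^2)\ge m].$$

By Markov's inequality, $2/3\le(N+m)\epsilon^2/m$. Since $\epsilon^2\le1/4$, this gives the first bound.

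If the first $N+1$ trials fail, there are fewer than $m$ successes. Hence $\delta\ge(1-\epsilon^2)^{N+1}\ge e^{-8N\epsilon^2/3}$, which gives the second bound. $\square$

### 4.3 The upper bound

We use the minimum distance estimator [Yat85; DL01, Chapter 6]. It takes $K$ candidate distributions and $O(\log(K/\delta)/\eta^2)$ samples from an unknown distribution. Suppose that some candidate is within total variation distance $a$ of the unknown distribution. With probability at least $1-\delta$, the estimator returns a candidate within distance $3a+\eta$.

**Theorem 4.4 (Copy upper bound).** *Every nonempty $\mathcal S\subseteq X$ can be learned from*

$$O\!\left(\frac{m+\log\deg X+\log(1/\delta)}{\epsilon^2}\right)$$

*copies, for $\epsilon,\delta\in(0,1)$. The learner applies the same measurement to each copy and outputs a state in $\mathcal S$.*

*Proof.* In this proof, distances between states are trace distances. Let $\mathcal B(\phi,a)$ be the closed ball in $X$ with centre $\phi\in X$ and radius $a$. Lemma 4.1 with $u=1$, together with (V1) and (V3), gives

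$$a^{2m}\le\mathrm{vol}\,\mathcal B(\phi,a)\le a^{2m}\deg X\qquad(0<a<1).$$

The upper bound also holds for $a\ge1$, by (V1).

Let $R\le1$, and consider points of $\mathcal B(\phi,R)$ at pairwise distances greater than $R/8$. The balls of radius $R/16$ around them are disjoint and lie in $\mathcal B(\phi,17R/16)$. The number of points is therefore at most

$$K=17^{2m}\deg X .$$

Measure each copy with the POVM $D|x\rangle\langle x|\,dx$, where $D=\dim\mathcal H$ and $x$ is a uniformly distributed unit vector. Two pure states at distance $t$ differ by $t(|e_1\rangle\langle e_1|-|e_2\rangle\langle e_2|)$ for some orthonormal $e_1,e_2$. Their outcome distributions thus have total variation distance

$$\frac{tD}2\,\mathbb E\,\big||x_1|^2-|x_2|^2\big|=\frac t2 .$$

Here we used that $|x_1|^2+|x_2|^2$ has mean $2/D$, and that the share of $|x_1|^2$ in this sum is uniform on $[0,1]$ and independent of the sum.

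Let $J=\lceil\log_2(2/\epsilon)\rceil$ and choose any $\phi_0\in\mathcal S$. For $j=1,\dots,J$, put $R=2^{1-j}$ and do the following.

1. Choose a maximal subset of $\mathcal S\cap\mathcal B(\phi_{j-1},R)$ with pairwise distances greater than $R/8$.
2. Run the minimum distance estimator on these candidates, using fresh outcomes, $\eta=R/16$, and failure probability $\delta2^{-(J-j+1)}$. Call the result $\phi_j$.

If $\psi$ is within $R$ of $\phi_{j-1}$, then by maximality some candidate is within $R/8$ of $\psi$. When the estimator succeeds, $\phi_j$ is therefore within $3R/8+2\eta=R/2$ of $\psi$. By induction and a union bound, $\phi_J$ is within $\epsilon/2$ of $\psi$ with probability at least $1-\delta$. This is trace norm error at most $\epsilon$.

The number of copies is

$$\sum_{j=1}^JO\Big(4^j\big(\log K+\log(1/\delta)+J-j+1\big)\Big)=O\!\left(\frac{\log K+\log(1/\delta)}{\epsilon^2}\right).\qquad\square$$

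## 5 TNS tomography on general graphs

We now combine Sections 3 and 4, and compare the result with (1.1).

### 5.1 Copy complexity from quantum max-flow

**Theorem 5.1 (Formal statement of Theorem 1.1).** *Let $G$ have $n\ge2$ vertices, let $d\ge2$, and let $w$ be any edge dimensions. Put $m=\dim X(G,w)$. For $\epsilon\le1/2$ and $\delta\le1/3$, the copy complexity of $\mathcal S_d(G,w)$ satisfies*

$$\Omega\!\left(\frac{m+\log(1/\delta)}{\epsilon^2}\right)\le N^\star(\epsilon,\delta)\le O\!\left(\frac{m\log n+\log(1/\delta)}{\epsilon^2}\right),$$

*where*

$$\frac12\sum_v\frac{Q_v}{\log_dQ_v}\le m\le\sum_vQ_v .$$

*Proof.* The bounds on $m$ follow from Theorem 3.4, since $Q_v\ge2$. The lower bound on $N^\star$ is Corollary 4.3. By Theorem 4.4, it remains to show that $X=X(G,w)$ has degree at most $n^m$.

By (V1), there are linear forms $\ell_1,\dots,\ell_m$ whose common zeros on $X$ are $\deg X$ distinct points, all in $\mathcal S_d(G,w)$. Consider

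$$Z=\{A:\ \ell_1(\Phi(A))=\dots=\ell_m(\Phi(A))=0\}.$$

These equations have degree $n$, so by (V4) the set $Z$ has at most $n^m$ irreducible components. In each component, the subset where $\Phi\ne0$ is empty or irreducible. Its image in $X$ is finite, and hence contains at most one point. Each of the $\deg X$ points is the image of a point of $Z$. Thus $\deg X\le n^m$. $\square$

### 5.2 Comparison with learning complexity

**Proposition 5.2 (Flow width and learning complexity).** *For every graph and all $d,\chi\ge2$,*

$$\mathrm{fw}\le\mathrm{lc}\le3(\mathrm{tw}+1)\,\mathrm{fw}.$$

*If $\chi\ge d$, then also $\mathrm{lc}\ge(\mathrm{tw}+1)/2$.*

*Proof.* Put $g(B)=|B|+|\mathrm{cut}(B)|\log_d\chi$, so that $\mathrm{fw}=\max_v\min_{B\ni v}g(B)$.

In any learning sequence, an edge leaving $F_i$ either leaves $S_i$ or enters $S_j$ for a child $j$ of $i$. So $g(F_i)$ is at most the cost of node $i$. The sets $F_i$ cover all vertices, which gives $\mathrm{fw}\le\mathrm{lc}$.

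For the second inequality, cover $[n]$ by sets with $g\le\mathrm{fw}$, minimising the sum of their sizes. Counting vertices and edges shows that

$$g(B\setminus B')+g(B'\setminus B)\le g(B)+g(B').$$

If two sets of the cover overlapped, one of them could therefore be replaced by its difference with the other, contradicting minimality. So the cover is a partition. Splitting a block into its connected components does not increase $g$, so we may assume that all blocks are connected. Contracting them gives a minor $H$ of $G$.

Take a rooted tree decomposition of $H$ of width at most $\mathrm{tw}(G)$. For each block $B$, attach a new leaf with bag $\{B\}$ to a node whose bag contains $B$. Duplicate bags so that every node has at most two children. Set $F_i=B$ at the new leaf of $B$, and $F_i=\emptyset$ elsewhere. Discarding the nodes with $S_i=\emptyset$ leaves a learning sequence.

An edge leaving $S_i$ joins a block $B\subseteq S_i$ to a block $B'$ outside $S_i$. Some bag of the decomposition contains both. If that bag is in the subtree at $i$, then $B'$ occurs both inside and outside the subtree, so it lies in the bag of $i$. Otherwise the same reasoning applies to $B$. Hence every edge of $\mathrm{cut}(S_i)$ leaves one of at most $\mathrm{tw}+1$ blocks. Each block satisfies $|\mathrm{cut}(B)|\log_d\chi\le\mathrm{fw}-1$, so

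$$q_i\le\big\lceil(\mathrm{tw}+1)(\mathrm{fw}-1)\big\rceil\le(\mathrm{tw}+1)\,\mathrm{fw}.$$

An inner node costs at most three times this bound. A leaf costs at most $\mathrm{fw}+q_i$. This proves the second inequality.

Finally, let $\chi\ge d$ and take an optimal learning sequence. Give node $i$ the bag consisting of $F_i$ and both endpoints of every edge in $\mathrm{cut}(S_i)$, or in $\mathrm{cut}(S_j)$ for a child $j$. Each bag has size at most $2\,\mathrm{lc}$. A vertex of $F_i$ occurs exactly at $i$ and along the tree paths from $i$ to the nodes that introduce its neighbours. All these neighbours occur in the bag of $i$. We have thus built a tree decomposition, and $\mathrm{tw}+1\le2\,\mathrm{lc}$. $\square$

*Proof of Theorem 1.4.* Since $Q_v\le D_v\le d^{\,\mathrm{fw}}$, Theorem 5.1 gives the upper bound on $N^\star$.

For the lower bound, choose $v$ with $D_v=d^{\,\mathrm{fw}}$. By Lemma 3.1 and $\frac45\log_32>\frac12$,

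$$\frac{Q_v}{\log_dQ_v}=\Omega\big(Q_v^{4/5}\big)=\Omega\big(d^{\,\mathrm{fw}/2}\big).$$

Now apply Theorem 5.1. The inequalities between the graph parameters are Proposition 5.2. $\square$

**Remark 5.3 (The treewidth factor occurs).** Let $d=\chi$, and let $G$ have maximum degree $\Delta$. Lemma 3.1 gives $\mathrm{fw}=\Delta+1$. For bounded $\Delta$, Proposition 5.2 then gives $\mathrm{lc}/\mathrm{fw}=\Theta(\mathrm{tw}+1)$. For qubits, the bound (1.1) is therefore exponential in $\sqrt n$ on square grids and exponential in $n$ on cubic expanders. On both families, the optimal number of copies at constant confidence lies between $\Omega(n/\epsilon^2)$ and $O(n\log n/\epsilon^2)$.
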